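# Embeddings with Argmax Links Need Superpolynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Every discrete loss on $n$ labels is embedded by a polyhedral surrogate of dimension $n-1$, and this surrogate has a calibrated link. We ask what it costs for the link to have the form used in practice, an argmax of affine scores. For pairwise ranking and pairwise clustering of $\Theta(N)$ items, which have $O(N^2)$ labels, every convex embedding with a calibrated argmax link has dimension at least $2^{N^{1/8}}$. The bound extends to all links whose decision regions are unions of few convex sets. We also show that no bound in terms of the number of labels is possible, even for four labels. Both obstructions come from embedding the target: every discrete loss has a calibrated polyhedral surrogate of dimension at most $n$ whose link is the argmax decoder of least squares.

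## 1 Introduction

A surrogate method for discrete prediction has two parts. A convex loss is used to learn a vector-valued hypothesis, and a link turns each predicted vector into a discrete report. In practice, the link nearly always assigns an affine score to each report and returns the best one. The sign, the largest coordinate, sorting, nearest-codeword decoding and MAP inference all have this form. We call them *argmax links*.

Finocchiaro, Frongillo and Waggoner [1] give a general way to obtain both parts. They show that every discrete loss on $n$ labels is *embedded* by a polyhedral surrogate of dimension $n-1$. They then build a calibrated link by thickening the sets of optimal predictions. This construction does not control the shape of the decision regions. For classification with an abstain option, one choice of norm gives a cross-shaped abstain region, while another happens to give an argmax link.

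We ask whether the second outcome can always be arranged. Given a target loss, in what dimension can it be embedded so that some argmax link is calibrated? One coordinate per report suffices (Proposition 1), but structured problems have exponentially many reports. Our main result is that a superpolynomial cost is unavoidable for two standard targets with $O(N^2)$ labels, however the embedded points, the surrogate and the scores are chosen.

**Theorem 1.** *Let $N$ be sufficiently large, and let $\ell$ be the pairwise ranking loss on $2N$ items or the pairwise clustering loss on $N+1$ items. Suppose a convex loss on $\mathbb R^d$ embeds $\ell$ and has a calibrated link, each of whose decision regions is a union of at most $K$ convex sets. Then $\max\{d,K\}\ge 2^{N^{1/8}}$. In particular, an argmax link requires $d\ge 2^{N^{1/8}}$.*

For general targets, the number of labels does not limit the cost at all.

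**Theorem 2.** *For every $d$ there is a discrete loss on four labels such that no convex loss on $\mathbb R^d$ embedding it has a calibrated link with convex decision regions.*

Embeddings and polyhedral surrogates are closely related [1], so one might expect the same bounds for all polyhedral surrogates. In fact the cost disappears once the surrogate need not embed the target itself.

**Theorem 3.** *Let $d\le n$ be the affine dimension of the loss vectors of a discrete loss $\ell$, and write $\ell(r)_y=b_y-\langle v_r,z_y\rangle$ with $v_r,z_y\in\mathbb R^d$. There is a polyhedral loss on $\mathbb R^d$ that is calibrated for $\ell$ with the link $\psi(u)\in\arg\max_r\langle v_r,u\rangle$.*

Thus, among embedding the target, using an argmax link, and having dimension polynomial in $n$, a polyhedral surrogate can always achieve any two. For ranking and clustering, no convex surrogate achieves all three.

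**Related works.** Prediction dimension has been studied for embeddings [2] and for general convex surrogates [3], including a recent exponential bound for the Jaccard loss [4]. These lower bounds allow arbitrary links, so they cannot exceed $n-1$.

Argmax links have been examined for particular embeddings. One is calibrated for the top-$k$ surrogate of [5]. For the structured SVM, studied through embeddings in [6], Fei and Luo [7] show that the coordinatewise argmax can fail even when the target is embedded. Their work is the closest to ours. It concerns one surrogate family and one decoder, and we know of no earlier bound covering all embeddings and all argmax links.

The link in Theorem 3 is that of the least-squares surrogate of Ramaswamy, Agarwal and Tewari [8]. Least squares has a square-root regret bound, whereas every calibrated polyhedral surrogate has a linear one [9]. Cao et al. [10] obtain linear bounds for smooth low-dimensional surrogates, using a link that first computes a convex decomposition.

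In discrete geometry, Dobbins [11] constructs a 4-polytope with no "balanced pair" of realizations. This is an obstruction of a similar kind, in a setting that allows no extra dimensions. Theorem 2 rests on an asymmetric relative of the Danzer–Grünbaum theorem on antipodal sets [12]. The proof of Theorem 1 borrows three ideas from complexity theory: random linear forms with large weights [13], polynomial designs [14], and Forster's rescaling [15].

## 2 Setting

### 2.1 Notation and Losses

Let $\mathcal Y$ be a set of $n$ labels and $\Delta_{\mathcal Y}$ the set of distributions on it. A *discrete loss* is a map $\ell:\mathcal R\to\mathbb R^{\mathcal Y}_+$ with $\mathcal R$ finite. A *surrogate* is a map $L:\mathbb R^d\to\mathbb R^{\mathcal Y}_+$. It is *convex* if each coordinate is convex, and *polyhedral* if each coordinate is a maximum of finitely many affine functions. Write
$$\gamma(p)=\arg\min_{r}\langle p,\ell(r)\rangle,\qquad \Gamma(p)=\arg\min_u\langle p,L(u)\rangle .$$
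We call the sets $\gamma(p)$, including the singletons among them, the *tie sets* of $\ell$.

In *pairwise ranking*, a report is an ordering of the items, and a label states that one given item should precede another. In *pairwise clustering*, a report is a partition of the items into at most two groups, and a label states that two given items belong together, or that they belong apart. In both cases the loss is 1 if the report violates the label and 0 otherwise.

### 2.2 Calibration and Links

**Definition 1.** A link $\psi:\mathbb R^d\to\mathcal R$ is *calibrated* for $L$ and $\ell$ if, for every $p\in\Delta_{\mathcal Y}$,
$$\inf_{u:\psi(u)\notin\gamma(p)}\langle p,L(u)\rangle>\inf_u\langle p,L(u)\rangle .$$

**Definition 2.** A link is *$K$-convex* if each region $\psi^{-1}(r)$ is a union of at most $K$ convex sets. It is an *argmax link* if $\psi(u)\in\arg\max_r a_r(u)$ for affine functions $a_r$, with ties broken by a fixed order on $\mathcal R$.

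Each region of an argmax link is cut out by strict and weak affine inequalities, so argmax links are 1-convex.

### 2.3 Embedding

**Definition 3** ([1]). A surrogate $L$ *embeds* $\ell$ if there are a set $\mathcal S\subseteq\mathcal R$ meeting every tie set and an injection $\varphi:\mathcal S\to\mathbb R^d$ such that, for all $r\in\mathcal S$ and all $p$,
$$L(\varphi(r))=\ell(r),\qquad r\in\gamma(p)\iff\varphi(r)\in\Gamma(p).$$

Our lower bounds use embeddings only through the following observation, which says that a calibrated link is a Sperner labeling.

**Lemma 1.** *Let a convex $L$ embed $\ell$, and let $\psi$ be calibrated. If $\{r\}$ is a tie set, then $r\in\mathcal S$ and $\varphi(r)$ is interior to $\psi^{-1}(r)$. If $F\subseteq\mathcal S$ is a tie set, then $\psi(\operatorname{conv}\varphi(F))\subseteq F$.*

*Proof.* If $\gamma(p)=\{r\}$, then $r\in\mathcal S$ and $\varphi(r)\in\Gamma(p)$. By calibration and the continuity of $L$, all nearby points link to $r$. If $F=\gamma(p)$, the convex set $\Gamma(p)$ contains $\varphi(F)$, and calibration gives $\psi(\Gamma(p))\subseteq F$. ∎

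## 3 A Lower Bound for Ranking and Clustering

We prove Theorem 1 by finding two disjoint tie sets that a low-dimensional embedding can barely distinguish. We then show that a convex decision region cannot contain a sizable part of the first set's convex hull and remain separated from all the regions covering the second.

### 3.1 Twin tie sets

**Lemma 2.** *For either loss in Theorem 1, one can identify $\{0,1\}^N$ with a set of reports so that every nonempty set of the form $\{z\in\{0,1\}^N:Az=b\}$, with $A,b$ real, is a tie set.*

*Proof.* On the cube, $|Az-b|^2$ is a constant plus a linear combination of the monomials $z_iz_j$, $i\le j$.

For clustering, number the items $0,\dots,N$, put $z_0=0$, and let $z_i$ be the group of item $i$. Up to a constant, the expected loss is
$$\sum_{i<j}(p_{ij,\mathrm{together}}-p_{ij,\mathrm{apart}})(z_i-z_j)^2 .$$
The functions $(z_i-z_j)^2$ span the monomials. Any sufficiently small coefficients are realized by some $p$ near the uniform distribution, which proves the claim.

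For ranking, the expected loss can similarly be any linear function of the indicators "$i$ precedes $j$", up to a positive factor and a constant. So the vertex set of every nonempty face of the linear ordering polytope is a tie set. Maksimenko [16, Theorem 1] shows that this polytope, on $2N$ items, has a face affinely equivalent to $\operatorname{conv}\{(z_iz_j)_{i\le j}:z\in\{0,1\}^N\}$. The solutions of $Az=b$ are the vertices of a face of the latter polytope. ∎

Asymptotic notation below refers to $N\to\infty$.

**Construction 1.** Choose a prime $B\in[\sqrt{N/8},\sqrt{N/2}]$ and set
$$k=\lfloor B^{1/4}(\log B)^{-3/4}\rfloor,\qquad m=B^k,\qquad M=\lfloor m^{1/3}\rfloor .$$
Let $\mathcal C$ consist of the $m$ graphs $s\subseteq\mathbb F_B^2$ of polynomials of degree less than $k$. Give each $e\in\mathbb F_B^2$ an independent weight $w_e$, uniform on $\{-M,\dots,M\}$. Put $w(s)=\sum_{e\in s}w_e$ and
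$$F_c=\{s\in\mathcal C:w(s)=c\},\qquad c=0,1 .$$

Note that $B=m^{o(1)}$ and $\log m/N^{1/8}\to\infty$.

We regard $\mathcal C$ as a set of reports, as follows. Use bits $z_{xy}$ for $x,y\in\{0,\dots,B-1\}$, with $\sum_yz_{xy}=1$ for each $x$, to encode a function $f$ on $\mathbb F_B$. Having degree less than $k$ amounts to $B-k$ conditions $\sum_xc_xf(x)\equiv0 \pmod B$. For each condition, introduce $B$ new bits $z'_j$ and the real equations
$$\sum_{x,y}(c_xy\bmod B)\,z_{xy}=B\sum_{j=0}^{B-1}jz'_j,\qquad\sum_jz'_j=1 .$$
This uses at most $2B^2\le N$ bits. Set the others to zero. The solutions correspond bijectively to $\mathcal C$, and $w(s)=c$ is one more linear equation. By Lemma 2, all singletons of $\mathcal C$ are tie sets, as are $F_0$ and $F_1$ when nonempty.

Let $\theta=\Pr[w(s)=0]$, which does not depend on $s$, and let $\xi_c(s)=\mathbf 1\{s\in F_c\}/\theta$. Write $\operatorname{avg}$ for the average over $s\in\mathcal C$. The next lemma says that $F_0$ and $F_1$ closely resemble each other, and that $F_0$ roughly resembles $\mathcal C$ with very high probability. See Appendix A for the proof.

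**Lemma 3.** *The following hold for large $N$, uniformly over functions $f$ that do not depend on $w$.*

*(a) If $f$ maps $\mathcal C$ to a Euclidean space and $|f|\le\Lambda$, then $\mathbb E\,|\operatorname{avg}(\xi_0-\xi_1)f|^2\le\Lambda^2m^{-2/3+o(1)}$.*

*(b) If $f$ is real, $\operatorname{avg}|f|\le1$ and $|f|\le m^{1/3}$, then $\Pr\big[\,|\operatorname{avg}(\xi_0-1)f|>1/24\,\big]\le m^{-60}$.*

### 3.2 Two geometric lemmas

Embedded points may lie at very different scales. An elementary variant of Forster's rescaling [15] removes this difficulty.

**Lemma 4.** *Given nonzero vectors $x_s\in\mathbb R^D$, $s\in\mathcal C$, there are a nonzero subspace $V$, an inner product on $V$, and nonnegative multiples $\tilde x_s\in V$ of the $x_s$ such that*
$$\operatorname{avg}\ \tilde x_s\otimes\tilde x_s=I_V,\qquad|\tilde x_s|^2\le2D^2 .$$

*Proof.* Repeatedly remove a basis of the span of the remaining vectors. There are at least $m/D$ rounds, and at most $D$ distinct spans occur. So there are $J\ge m/D^2$ disjoint bases of one subspace $V$. Let $S$ index their union.

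For $t\in(-\infty,0]^S$, consider $G(t)=\sum_{s\in S}e^{t_s}x_sx_s^\top$ on $V$, and put
$$\Phi(t)=\log\det G(t)-\frac2J\sum_st_s .$$
Bounding the determinant from below using each basis, and averaging the logarithms, gives $\log\det G(t)\ge\frac1J\sum_st_s-C$ for a constant $C$. Hence $\Phi$ is coercive and has a minimizer $t$. There $\partial\Phi/\partial t_s\le0$, that is, $e^{t_s}x_s^\top G(t)^{-1}x_s\le2/J$. Use the inner product given by $G(t)^{-1}$. Set $\tilde x_s=\sqrt m\,e^{t_s/2}x_s$ on $S$ and $\tilde x_s=0$ elsewhere. ∎

A decision region that occupies a $1/m$ fraction of a ball can be far thinner than the error $m^{-1/3}$ in Lemma 3(a). However, it can be thin in only a bounded number of directions. The next lemma cancels the error exactly in those directions.

**Lemma 5.** *Let $V$ be a Euclidean space with $1\le\dim V\le D$, let $H\subseteq V\setminus\{0\}$ be finite, and let $\Omega$ be the ball of radius $1/(4D)$ about the origin. Let $U_c(g)=b_c+\Sigma_cg$, $c=0,1$, be affine maps on $V$ with $\Sigma_c$ symmetric. Let $\mu\ge1$ and $\eta\le\mu^{-1/12}/(4000D^4)$. Suppose that:*

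1. *$|b_0-b_1|\le\eta$, $\ \|\Sigma_0-\Sigma_1\|\le\eta$ and $\|\Sigma_0\|\le2D$;*
2. *$\langle h,\Sigma_0h\rangle\ge|h|^2/2$ whenever $h$ is a linear combination of at most 12 elements of $H$;*
3. *$\langle h,U_0(g)\rangle\ge0$ for all $h\in H$ and all $g$ in a convex set $A\subseteq\Omega$ with $\operatorname{vol}A\ge\operatorname{vol}\Omega/\mu$.*

*Then some $g\in2\Omega$ satisfies $\langle h,U_1(g)\rangle>0$ for all $h\in H$.*

*Proof.* We may take $A$ closed. John's theorem gives a point $g_0$ and an origin-centered ellipsoid $E$ with $g_0+E\subseteq A\subseteq g_0+D\,E$. Put $\delta=\mu^{-1/12}/(8D^3)$, and call a semi-axis of $E$ short if its length is at most $\delta$.

There are at most 11 short semi-axes. Otherwise $A$ lies in the product of a 12-dimensional cube of side $2D\delta$ and a ball of radius $1/(4D)$. The volumes $\kappa_j$ of unit balls satisfy $\kappa_{j-1}\le(j/2)\kappa_j$, so we would have
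$$\operatorname{vol}A/\operatorname{vol}\Omega\le(4D^3\delta)^{12}<1/\mu .$$
Let $\Pi$ be the orthogonal projection onto the span of the short semi-axes.

For $h\in H$, the function $g\mapsto\langle h,U_0(g)\rangle$ is nonnegative on $g_0+E$, and its gradient $\Sigma_0h$ is nonzero by condition 2. It is therefore positive at $g_0$. Rescale each $h$ so that $\langle h,U_0(g_0)\rangle=1$. Nonnegativity on $g_0+E$ now gives
$$|(I-\Pi)\Sigma_0h|\le1/\delta .$$

Choose $h_1,\dots,h_j\in H$, with $0\le j\le11$, so that the vectors $\Pi\Sigma_0h_i$ form a basis of $\operatorname{span}(\Pi\Sigma_0H)$ of largest volume. By Cramer's rule, each $h\in H$ can be written as
$$h=\sum_ic_ih_i+e,\qquad|c_i|\le1,\qquad\Pi\Sigma_0e=0 .$$
Thus $|\Sigma_0e|\le12/\delta$. Condition 2 applies to $e$ and gives $|e|\le24/\delta$.

Let $W=\operatorname{span}\{h_i\}$ and $z=U_1(g_0)-U_0(g_0)$, so that $|z|\le2\eta$. On $W$ we have $\langle v,\Sigma_1v\rangle\ge|v|^2/4$. Hence there is $v\in W$ with $|v|\le8\eta$ such that $z+\Sigma_1v$ is orthogonal to $W$. Moreover $|z+\Sigma_1v|\le20D\eta$. The point $g=g_0+v$ lies in $2\Omega$, and for every $h\in H$,
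$$\langle h,U_1(g)\rangle=1+\langle e,z+\Sigma_1v\rangle\ge1-480D\eta/\delta>0 .\qquad∎$$

### 3.3 Proof of Theorem 1

Put $D=d+1$. Since $\log m/N^{1/8}\to\infty$, it suffices to derive a contradiction from $D,K\le m^{1/30}$.

By Lemma 1, $\varphi$ is defined on $\mathcal C$. Apply Lemma 4 to $x_s=(\varphi(s),1)$. For each of the convex sets $C$ making up the region of a report in $\mathcal C$, form the cone
$$\hat C=\{t(u,1):t>0,\ u\in C\}\cap V ,$$
and discard the empty ones. Cones belonging to different reports are disjoint. For each ordered pair of such cones, fix a nonzero $h\in V$ whose inner product is nonnegative on the first and nonpositive on the second. This gives a list of at most $(Km)^2\le m^4$ vectors, chosen before $w$.

Now draw $w$, and define
$$U_c(g)=\operatorname{avg}\ \xi_c(s)\,(1+\langle\tilde x_s,g\rangle)\,\tilde x_s=b_c+\Sigma_cg .$$
Apply Lemma 3(a) to $\tilde x_s$ and to $\tilde x_s\otimes\tilde x_s$. By Markov's inequality, with probability at least $1/2$ both $|b_0-b_1|$ and $\|\Sigma_0-\Sigma_1\|$ are at most $\eta=D^2m^{-1/3+o(1)}$.

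At most $m^{48}$ nonzero subspaces are spanned by 12 or fewer vectors of the list. Fix an orthonormal basis $(e_a)$ of each. Every function $f(s)=\langle e_a,\tilde x_s\rangle\langle e_b,\tilde x_s\rangle$ satisfies
$$\operatorname{avg}f=\mathbf 1\{a=b\},\qquad \operatorname{avg}|f|\le1,\qquad |f|\le2D^2\le m^{1/3}.$$
Apply Lemma 3(b) to all these functions and to $|\tilde x_s|^2/\dim V$. With probability $1-o(1)$, the form $\Sigma_0$ on each subspace is entrywise within $1/24$ of the identity, and $\operatorname{tr}\Sigma_0/\dim V$ is within $1/24$ of 1.

Fix $w$ with all these properties. Conditions 1 and 2 of Lemma 5 then hold for the whole list, and $\Sigma_0,\Sigma_1\ne0$. With $\mu=Km$, the required bound on $\eta$ also holds, because
$$\eta D^4\mu^{1/12}\le m^{1/5+1/10-1/3+o(1)}\to0 .$$

For $g\in2\Omega$ we have $|\langle\tilde x_s,g\rangle|<1$. So $U_c(g)$ is a nontrivial nonnegative combination of the $x_s$ with $s\in F_c$. By Lemma 1, it lies in a cone belonging to a report in $F_c$.

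In particular, at most $\mu$ convex sets $\Omega\cap U_0^{-1}(\hat C)$ cover $\Omega$. Choose one of volume at least $\operatorname{vol}\Omega/\mu$. Its cone $\hat C$ belongs to a report in $F_0$. Let $H$ consist of the listed vectors for pairs whose first cone is $\hat C$. Lemma 5 gives $g\in2\Omega$ with $\langle h,U_1(g)\rangle>0$ for all $h\in H$.

But $U_1(g)$ lies in a cone $\hat C'$ of a report in $F_1$, and $F_0\cap F_1=\emptyset$. The vector for the pair $(\hat C,\hat C')$ therefore belongs to $H$ and is nonpositive at $U_1(g)$, a contradiction. ∎

**Remarks.** The proof depends on $\ell$ only through its tie sets, so it also covers embeddings of $c\ell$ for $c>0$. It needs only that exact minimizers link correctly, and only at distributions of full support. It also applies to the restriction of $\ell$ to $\mathcal C$. That loss has $m$ reports and $(\log m)^{O(1)}$ labels, and an argmax link forces $d+1>m^{1/30}$. In the worst case, then, using one coordinate per report is optimal up to a polynomial, even with polylogarithmically many labels.

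## 4 Unbounded Dimension with Four Labels

Theorem 1 uses large tie sets. Theorem 2 needs only ties between pairs of reports, through the following fact, proved in Appendix B.

**Lemma 6.** *For each $d$ there is a number $m_0(d)$ with the following property. Let $C_1,\dots,C_m\subseteq\mathbb R^d$ be disjoint convex sets with interior points $u_i\in C_i$. If every segment $[u_i,u_j]$ is contained in $C_i\cup C_j$, then $m\le m_0(d)$.*

When every segment changes region at its midpoint, the volume argument of [12] gives $m\le2^d$. The difficulty is that a link may divide the segments in arbitrary and unrelated ratios.

*Proof of Theorem 2.* Take $m>m_0(d)$ reports $t_1,\dots,t_m\in[0,1]$. Let $z_1,\dots,z_4$ be the vertices of a tetrahedron containing $[-6,6]^3$, and set
$$\ell(t)_y=\lambda+t^4+\langle z_y,(t,t^2,t^3)\rangle ,$$
with $\lambda$ large enough to make $\ell$ nonnegative. For any $i,j$, some $p$ gives expected loss $(t-t_i)^2(t-t_j)^2$ up to a constant. So all singletons and pairs are tie sets. By Lemma 1, the embedded points and the regions of a calibrated 1-convex link would contradict Lemma 6. ∎

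## 5 Constructing Surrogates with Argmax Links

Both of our constructions extend an affine loss from a polytope.

**Lemma 7.** *Let $Q\subseteq\mathbb R^d$ be a nonempty polytope, and let $A:\mathbb R^d\to\mathbb R^{\mathcal Y}$ be affine and nonnegative on $Q$. There is a polyhedral loss $L$, equal to $A$ on $Q$, with $\Gamma(p)=\arg\min_{u\in Q}\langle p,A(u)\rangle$. An argmax link is calibrated for $L$ if, for all $p$ and $u\in\Gamma(p)$, every report of maximal score at $u$ lies in $\gamma(p)$.*

*Proof.* Choose $\lambda$ so that each $A_y$ is $(\lambda-1)$-Lipschitz in $\|\cdot\|_\infty$, and let $L(u)_y=A(u)_y+\lambda\,d_\infty(u,Q)$. This function is polyhedral. If $u'\in Q$ is nearest to $u$, then $L(u)_y\ge A(u')_y+d_\infty(u,Q)$. So $L$ is nonnegative and coercive, and all minimizers lie in $Q$.

The points at which a report outside $\gamma(p)$ has maximal score form a closed set disjoint from $\Gamma(p)$. If this set is nonempty, the expected loss attains its infimum on it, and that value is not optimal. ∎

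### 5.1 Embeddings

**Proposition 1.** *A discrete loss with $m\ge2$ reports is embedded by a polyhedral loss with a calibrated argmax link in dimension $m$. If all tie sets have size at most $\tau$, dimension $n+O(\tau^2\log m)$ also suffices.*

*Proof.* For the first claim, apply Lemma 7 to the probability simplex in $\mathbb R^{\mathcal R}$, with $A(u)=\sum_ru_r\ell(r)$ and scores $u_r$. The optimal points are exactly the distributions supported on $\gamma(p)$.

For the second, normalized random sign vectors give unit vectors $x_r$ in dimension $O(\tau^2\log m)$ with $|\langle x_r,x_{r'}\rangle|\le1/(2\tau)$ for $r\neq r'$. Take $\varphi(r)=(x_r,\ell(r))$, $Q=\operatorname{conv}\varphi(\mathcal R)$, $A(x,v)=v$, and scores $\langle x_r,x\rangle$. Then $\Gamma(p)=\operatorname{conv}\varphi(\gamma(p))$, so $L$ embeds $\ell$. At any point of this set, some report has weight $\alpha\ge1/\tau$, and hence score at least $\alpha-(1-\alpha)/(2\tau)>1/(2\tau)$. Reports outside $\gamma(p)$ score at most $1/(2\tau)$. ∎

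Generic losses have $\tau\le n$. Theorem 1 therefore concerns exact embedding: it relies on the large ties of structured targets and does not survive a generic perturbation of the loss.

### 5.2 Polyhedral surrogates in low dimension

The Euclidean ball has a useful property: the maximizer of $\langle c,\cdot\rangle$ lies on the same side as $c$ of every hyperplane through the origin. For finitely many hyperplanes, a polytope can do the same.

**Lemma 8.** *For every finite $\mathcal A\subseteq\mathbb R^d$ there is a nonempty polytope $Q\subseteq\operatorname{span}\mathcal A$ with the following property. If $a\in\mathcal A$ and $\langle a,c\rangle>0$, then every maximizer $u$ of $\langle c,\cdot\rangle$ on $Q$ has $\langle a,u\rangle>0$.*

*Proof.* We may assume $0\notin\mathcal A$. We use induction on $|\mathcal A|$, taking $Q=\{0\}$ when $\mathcal A$ is empty. Let $S$ be the unit sphere of $\operatorname{span}\mathcal A$. After projecting and normalizing, it suffices to consider $c\in S$.

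For $z\in S$, the set $\mathcal A_z=\mathcal A\cap z^\perp$ is a proper subset of $\mathcal A$. Let $Q_z\subseteq\operatorname{span}\mathcal A_z$ be its polytope. Let $N_z$ be the open set on which each $\langle a,\cdot\rangle$ with $a\in\mathcal A\setminus\mathcal A_z$ has the same sign as at $z$. For $\delta>0$, put
$$P_z=(1+\delta)z+\delta Q_z,\qquad O_z=\{c\in S:\max_{u\in P_z}\langle c,u\rangle>1\} .$$
The set $O_z$ is open in $S$ and contains $z$. As $\delta\to0$, the polytope $P_z$ shrinks to $z$, while $\langle c,z\rangle$ is bounded away from 1 on $S\setminus N_z$. So we can fix $\delta$, depending on $z$, with $P_z\subseteq N_z$ and $O_z\subseteq N_z$.

Finitely many sets $O_z$ cover $S$. Let $Q$ be the convex hull of the corresponding $P_z$.

Let $c\in S$ satisfy $\langle a,c\rangle>0$, and let $u$ be a maximizing vertex of $Q$. Then $\langle c,u\rangle>1$, so $u\in P_z$ for some $z$ with $c\in O_z$. If $a\notin\mathcal A_z$, then $\langle a,u\rangle>0$ because $c$ and $u$ both lie in $N_z$. If $a\in\mathcal A_z$, write $u=(1+\delta)z+\delta u'$, where $u'$ maximizes $\langle c,\cdot\rangle$ on $Q_z$. Then $\langle a,u\rangle=\delta\langle a,u'\rangle>0$ by induction. All other maximizers are convex combinations of these vertices. ∎

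*Proof of Theorem 3.* Apply Lemma 8 to $\mathcal A=\{v_r-v_{r'}:r,r'\in\mathcal R\}$. Apply Lemma 7 to the resulting $Q$, with $A(u)_y=C-\langle z_y,u\rangle$ for a large constant $C$.

Given $p$, put $c=\sum_yp_yz_y$. Then $\Gamma(p)$ is the set of maximizers of $\langle c,\cdot\rangle$ on $Q$. If $r\in\gamma(p)$ and $r'\notin\gamma(p)$, then $\langle v_r-v_{r'},c\rangle>0$. Hence $r$ strictly outscores $r'$ throughout $\Gamma(p)$, and Lemma 7 gives calibration. ∎

## 6 Conclusions

With unrestricted links, embeddings give consistent surrogates for every target in dimension $n-1$. With argmax links, they can need superpolynomially more dimensions than other polyhedral surrogates.

Several quantitative questions remain. We have not optimized the exponent in Theorem 1, and the true bound may be $2^{\Omega(N)}$. For generic losses on four labels, Proposition 1 gives dimension $O(\log m)$, while Lemma 6 yields a much slower rate of growth. Finally, Lemma 8 uses compactness, so it gives no bound on the number of affine pieces or on the regret constant of the surrogate in Theorem 3.

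## A Proof of Lemma 3

Here $c_0$ and $C$ denote positive absolute constants.

**Local estimates.** Let $P_j$ be the mass function of a sum of $j$ weights. It is symmetric and unimodal, so Chebyshev's inequality gives $\theta=P_B(0)\ge c_0/(M\sqrt B)$. In particular, $1/\theta\le m^{1/3+o(1)}$.

The characteristic function of one weight is the normalized Dirichlet kernel. On $[-\pi,\pi]$ its absolute value is at most $(1+c_0M^2t^2)^{-1/2}$. For $j\ge B/2$, Fourier inversion therefore gives
$$|P_j(z+1)-P_j(z)|\le\int_{\mathbb R}|t|\,(1+c_0M^2t^2)^{-j/2}\,dt=\frac{2}{c_0M^2(j-2)}\le\frac{C\theta}{M\sqrt B}.\tag{1}$$

Let $\nu=2\lceil30\log_2m\rceil$, so that $\nu k=O(k^2\log B)=o(\sqrt B)$. Take at most $\nu$ distinct elements of $\mathcal C$, and condition on the weights of points lying in at least two of them. Two graphs meet in fewer than $k$ points, so each graph has at most $\nu k$ such shared points. The sums $w(s)$ are conditionally independent.

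For each $s$, the conditional probability that $w(s)=c$ is $P_j(c-t)$. Here $j\ge B-\nu k$ is the number of unshared points of $s$, and $|t|\le\nu kM$. Also, $\theta$ is an average of values $P_j(-t')$ with $|t'|\le\nu kM$. By (1), the conditional expectations satisfy, uniformly,
$$|\mathbb E[\xi_0(s)-1]|\le\varepsilon=o(1),\qquad|\mathbb E[\xi_0(s)-\xi_1(s)]|\le1/M .\tag{2}$$

**Part (a).** Expand the square. On the diagonal, $\mathbb E(\xi_0(s)-\xi_1(s))^2\le2/\theta$. Off the diagonal, conditional independence and (2) bound each expectation by $M^{-2}$ in absolute value. The total is at most
$$\Lambda^2\Big(\frac2{\theta m}+\frac1{M^2}\Big)\le\Lambda^2m^{-2/3+o(1)} .$$

**Part (b).** Expand $\mathbb E(\operatorname{avg}(\xi_0-1)f)^\nu$, and group the tuples $(s_1,\dots,s_\nu)$ by their partition into blocks of equal entries. After conditioning as above, the expectation factors over the blocks. A singleton block gives a factor of absolute value at most $\varepsilon$. A block of size $j\ge2$ gives at most $2\theta\cdot\theta^{-j}+1\le3\theta^{1-j}$.

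Now sum over the element assigned to each block, using $m^{-j}\sum_s|f(s)|^j\le m^{-2(j-1)/3}$. Put $\beta=m^{-2/3}/\theta\le m^{-1/3+o(1)}$. A singleton contributes at most $\varepsilon$, and a larger block contributes at most $3\beta^{j-1}\le(3\beta)^{j/2}$.

At most $\binom\nu i\nu^i$ partitions have exactly $i$ indices in nonsingleton blocks. So the moment is at most $(\varepsilon+\nu\sqrt{3\beta})^\nu$, which is at most $48^{-\nu}$ for large $N$. Markov's inequality bounds the probability by $2^{-\nu}\le m^{-60}$. ∎

## B Proof of Lemma 6

We twice use the standard volume bound:

> (V) A matrix of rank at most $q$, with entries bounded by $\Lambda$ and columns pairwise at sup-distance at least $\epsilon$, has at most $(1+2\Lambda/\epsilon)^q$ columns.

Put $D=d+1$, $T=2^{D+1}(D+1)!$ and $Z=T^{2D+2}$. Suppose $m$ is sufficiently large in terms of $d$. We apply Ramsey's theorem three times, and each time retain as many indices as the later steps need.

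Let $x_i=(u_i,1)$. The open segment between $u_i$ and $u_j$ contains a point of $\overline{C_i}\cap\overline{C_j}$. In homogeneous coordinates this point is a positive multiple of $\rho_{ij}x_i+x_j$, where $\rho_{ij}>0$ and $\rho_{ij}\rho_{ji}=1$. Set $\rho_{ii}=1$.

Separate $C_i$ from $C_j$ by a nonconstant affine function that is nonnegative on $C_i$, and view it as a linear function $h_{ij}$ on $\mathbb R^D$. Since $u_i$ is interior to $C_i$, we may normalize $h_{ij}(x_i)=1$. Then $h_{ij}(x_j)=-\rho_{ij}$. Evaluating at $\rho_{ik}x_i+x_k$ and at $\rho_{jk}x_j+x_k$ gives
$$-\rho_{ik}\le h_{ij}(x_k)\le\rho_{ij}\rho_{jk}.\tag{3}$$
Define $\omega_{ijk}=\rho_{ik}/(\rho_{ij}\rho_{jk})$. It is unchanged by cyclic shifts of the indices and inverted by transpositions.

**Step 1: we may assume $\omega_{ijk}>Z$ for all $i<j<k$.** By Ramsey's theorem, and by reversing the order if necessary, the only alternative is that all these values lie in $[1/Z,Z]$. In that case, call the first index $0$, so that every $\rho_{0i}\rho_{ik}\rho_{k0}$ lies in $[1/Z,Z]$.

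Consider the matrix with rows $(i,j)$, $i\ne j$, columns $k$, and entries $\rho_{0i}h_{ij}(x_k)\rho_{k0}$. It has rank at most $D$, and by (3) its entries are bounded by $Z^2$. Columns $i$ and $j$ differ by at least 1 in row $(i,j)$. This contradicts (V).

**Step 2: $\rho$ is comparable to a matrix of rank at most $D$.** By Step 1 and (3), we have $|h_{ij}(x_k)|\le\rho_{ik}$ whenever $i<j$ and $k\notin[i,j]$. By Ramsey's theorem, we may assume that each of
$$|h_{ij}(x_k)|\ge\rho_{ik}/2,\qquad|h_{jk}(x_i)|\ge\rho_{ji}/2$$
holds either for all triples $i<j<k$ or for none.

Group the indices into consecutive pairs $(i,i^+)$, keep the first of each pair, and set $a_{ik}=h_{ii^+}(x_k)$. This matrix has rank at most $D$, unit diagonal, and $|a_{ik}|\le\rho_{ik}$.

As in the rank bound for fooling sets [17], the matrix $(a_{ik}a_{ki})$ has rank at most $D^2$. If either displayed inequality always fails, its off-diagonal entries are at most $1/2$ in absolute value, contradicting (V). Hence
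$$\rho_{ik}/2\le|a_{ik}|\le\rho_{ik}\qquad\text{for all }i,k .$$

Call a permutation of a square submatrix of $\rho$ *dominant* if its product of entries is at least $T$ times that of every other permutation. No submatrix of order $D+1$ has a dominant permutation, since the corresponding minor of $a$ would be nonzero.

**Step 3: a dominant permutation exists.** For $i<i'<k<k'$, consider the ratio
$$\frac{\rho_{ik}\rho_{i'k'}}{\rho_{ik'}\rho_{i'k}} .$$
By Ramsey's theorem, we may assume these ratios all exceed $T$, all lie below $1/T$, or all lie in $[1/T,T]$.

In the first case, take $D+1$ rows preceding $D+1$ columns. Undoing an inversion multiplies a product by more than $T$, so the increasing permutation is dominant. In the second case, the decreasing permutation is dominant.

In the third case, call the first and last indices $0$ and $\infty$. On the other indices, rescale the rows and columns of $\rho$, which does not affect dominance:
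$$\sigma_{ik}=\rho_{0i}\,\rho_{ik}\,\rho_{k\infty}/\rho_{0\infty}.$$
For $i>k$, this is the ratio associated with $0<k<i<\infty$, so it lies in $[1/T,T]$. On the diagonal, $\sigma_{ii}=1/\omega_{0i\infty}<1/Z$. For $i<k$, the identity $\sigma_{ik}\sigma_{ki}=\sigma_{ii}\sigma_{kk}$ gives $\sigma_{ik}\le T/Z^2\le1/Z$.

Choose $i_0<\dots<i_{D+1}$ among these indices, with rows $i_1,\dots,i_{D+1}$ and columns $i_0,\dots,i_D$. The permutation $i_a\mapsto i_{a-1}$ has product at least $T^{-(D+1)}$. Every other permutation uses an entry $\sigma_{ik}$ with $i\le k$, so its product is at most $T^D/Z=T^{-(D+2)}$.

Each case gives a dominant permutation, contradicting Step 2. ∎
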